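# Differential Training Needs Θ(min{K, (R/γ)^{2/3}}) Classes per Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential training fits the weights of a classifier on differences of training points and chooses the bias afterwards. For two classes, it is known to reach the maximum margin. In this work, we ask how many classes must be compared at once when there are $K$ of them. We show that pairs already fail for three classes. More generally, for every $K\ge3$ there is a separable dataset in the plane on which no monotone loss that compares fewer than $K$ classes leads gradient descent to a separating classifier. This holds for all learning rates, stopping times and choices of the bias. We then determine the size of the effect. For data of radius $R$, a logistic loss on cycles of at most $m$ classes comes within $2Rm^{-3/2}$ of the optimal margin $\gamma$, whatever the number of classes. No monotone loss improves this rate, even on features of rank ten. Consequently, the number of classes that must be compared at once is $\Theta(\min\{K,(R/\gamma)^{2/3}\})$.

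## 1. Introduction

Gradient descent on the cross-entropy loss treats the bias of a linear classifier as one more weight. The margin it reaches therefore depends on where the data lie relative to the origin. Nar, Ocal, Sastry and Ramchandran (2019) showed that this margin can be poor for low-rank features, and proposed *differential training* as a remedy. The logistic loss is applied to differences of points from opposite classes, where the bias cancels, and a bias is fitted when training ends. They proved that this recovers the hard-margin support vector machine (SVM).

Their theorem and experiments concern two classes. For classes $X_1,\dots,X_K$ with weights $w_1,\dots,w_K$, the evident extension is

$$\sum_{k<l}\ \sum_{x\in X_k,\ x'\in X_l}\log\left(1+e^{-\langle w_k-w_l,\ x-x'\rangle}\right).\tag{1}$$

Driving this cost to zero provides a good threshold for every pair of classes. However, the $\binom K2$ thresholds must come from only $K$ biases, and the cost does not check that they are compatible.

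One could hope that gradient descent makes them compatible anyway, or that another loss on pairs or triples would. We investigate how many classes a loss must see at once before the bias can safely be left out of training.

### 1.1. Our contributions

1. We show that no monotone loss comparing fewer than $K$ classes can separate all separable $K$-class datasets, even in the plane. We also rule out smooth convex losses on fewer than $K$ points, whether or not they are monotone.

2. We introduce a loss on cycles of at most $m$ classes, and show that gradient descent on it loses at most $2Rm^{-3/2}$ of the margin. Nothing is lost if $m\ge K$ or if the data lie on a line.

3. We prove that the rate $Rm^{-3/2}$ is optimal among all monotone losses. The lower bound is attained with $m+1$ classes, and also with at most $2m+2$ classes in $\mathbb R^{10}$.

### 1.2. Related Works

The closest result is Theorem 2 of Nar et al. (2019), which is the case $K=2$ of our Theorem 3. Differences of points had been used earlier in SVM solvers (Keerthi et al., 2000). Both theorems rely on the convergence theorem of Soudry et al. (2018). Its multiclass extensions (Soudry et al., 2018; Ravi et al., 2024) treat losses on single points, where a bias is either absent or penalized along with the weights.

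Eliminating offsets by means of cycles is classical. It appears as cyclic monotonicity in convex analysis and mechanism design (Rockafellar, 1970; Rochet, 1987), and as the minimum cycle mean in graph theory (Karp, 1978). Asplund (1970) showed that monotonicity along short cycles does not imply it along long ones. Cycles of length two suffice on convex domains (Saks & Yu, 2005), but not in general (Ashlagi et al., 2010). The comparisons in (1) also underlie the multiclass AUC of Kleiman and Page (2019).

The counterexamples in that literature show that *some* weights pass all short comparisons and admit no bias. They leave open whether training selects such weights. We construct separable datasets on which *all* weights that training can reach are bad, and we find the largest margin, up to a constant, at which this can happen. Impossibility theorems for convex ranking losses (Calauzènes et al., 2012) are similar in spirit, but concern calibration under noisy supervision.

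## 2. Comparing Fewer Than All Classes Fails on Rank-Two Features

A dataset consists of nonempty finite multisets $X_1,\dots,X_K$ contained in a ball of radius $R$ in $\mathbb R^d$. A weight matrix $W$ has rows $w_1,\dots,w_K$. Matrices carry the Frobenius norm and inner product.

For $x\in X_k$ and $l\ne k$, we regard $(x,l)$ as an *arc* from class $k$ to class $l$, with *gap* $g_W(x,l)=\langle w_k-w_l,x\rangle$. A bias $b\in\mathbb R^K$ adds $b_k-b_l$ to this gap. Define

$$\mu(W)=\max_b\ \min_{k\neq l,\ x\in X_k}\big(g_W(x,l)+b_k-b_l\big),\qquad \gamma=\max_{\|W\|\le1}\mu(W).$$

Thus $\gamma$ is the margin of the multiclass SVM (Crammer & Singer, 2001) with unpenalized biases, and the dataset is *separable* if $\gamma>0$. If $\mu(W)>0$, the best bias keeps every point at distance at least $\mu(W)/(\sqrt2\|W\|)$ from the decision boundary. If $\mu(W)\le0$, every bias leaves some point misclassified or tied.

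A *cycle* of length $r\ge2$ is a sequence of arcs $k_1\to k_2\to\dots\to k_r\to k_1$ through distinct classes. If it uses the points $x_j\in X_{k_j}$, its *value* is the sum of its gaps:

$$\sum_{j=1}^r\langle w_{k_j}-w_{k_{j+1}},x_j\rangle=\sum_{j=1}^r\langle w_{k_j},x_j-x_{j-1}\rangle,$$

with indices modulo $r$. The value is unaffected by a bias or by a translation of the data. Let $\mu_m(W)$ be the smallest ratio of value to length among cycles of length at most $m$.

**Lemma 1** (classical). *For every $W$, $\mu(W)=\mu_K(W)$.*

We now specify the training schemes under study. A *loss* on a batch of points is a differentiable function of the gaps of the arcs leaving those points. It is *differential* if adding a bias never changes it, so that it depends only on the score differences $W(x-x')$. It is *monotone* if it is nonincreasing in every gap.

A **scheme of order $m$** starts at $W(0)=0$. Each later iterate is a nonnegative combination of earlier iterates and of negative gradients of monotone differential losses, each defined on a batch with at most $m$ classes.

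The batches may contain any number of points, and the losses need not be convex. The batches, losses, coefficients and points of evaluation may all be chosen using the entire dataset. Gradient descent, stochastic gradient descent, hard-pair mining and heavy-ball momentum on (1) are schemes of order two.

**Example.** In $\mathbb R^3\times\mathbb R^3$, take

$$x_1=(-5,5,-18;\ 1,-1,0)\in X_1,\qquad x_1'=(-7,7,-36;\ -1,1,0)\in X_2.$$

Shift the labels and the coordinates of both blocks cyclically to obtain six points $x_k\in X_k$ and $x_k'\in X_{k+1}$. The dataset is separable, since the largest entry of the second block identifies the label.

Let $P=I-\frac13\mathbf 1\mathbf 1^\top$ and $U=[P,-P]$. Under $U$, the two arcs from $k$ to $k+1$ have gaps $-12$ and $42$, and both arcs from $k+1$ to $k$ have gap $12$. Every cycle of length two has nonnegative value, so a gradient step on (1) never decreases $\langle U,W\rangle$. On the other hand, for every $W$,

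$$\sum_{k=1}^3\big(2g_W(x_k,k+1)+g_W(x_k',k)\big)=-9\langle U,W\rangle,$$

and a bias does not change the left side. Hence no iterate makes all gaps positive, whichever bias is used.

The same obstruction exists for any number of classes, and two features are enough.

**Theorem 1.** *For every $K\ge3$, there is a separable $K$-class dataset in $\mathbb R^2$, with two points per class, on which every scheme of order $K-1$ satisfies $\mu(W(t))\le0$ for all $t$.*

**Remark 1.** The proof finds a half-space $\{W:\langle U,W\rangle\ge0\}$ that training cannot leave and that contains no separating matrix. If the zero initialization is replaced by a random one that is symmetric about zero, failure therefore has probability at least $1/2$. The same holds for Theorem 4 below.

Nar et al. also use a squared loss on differences, which is not monotone. Convex losses of this kind do not avoid the problem.

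**Theorem 2.** *Let $2\le m<K$. For each $y\in\{1,\dots,K\}^m$, let $\ell_y$ be a nonnegative convex differential loss, with Lipschitz gradient, on $m$ points with labels $y$. Let $L$ be the sum of these losses over all ordered $m$-tuples of training points, with repetition allowed. Then there is a separable $K$-class dataset on which gradient descent on $L$, started at zero with any sufficiently small constant learning rate, has $\mu(W(t))\le0$ for all large $t$.*

## 3. Short Cycles Recover Most of the Margin

Lemma 1 suggests replacing pairs with cycles. Write the value of a cycle $C$ as $\langle A_C,W\rangle$ and its length as $|C|$, and consider

$$L_m(W)=\sum_{|C|\le m}\log\left(1+e^{-\langle A_C,W\rangle/|C|}\right).\tag{2}$$

For $m=2$, this is (1) up to a rescaling of $W$. Gradient descent on (2) from zero is a scheme of order $m$.

**Theorem 3.** *Let the dataset be separable and let $m\ge2$. Gradient descent on $L_m$, with a sufficiently small constant learning rate, converges in direction to a matrix $\overline W$ of unit norm with*

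$$\mu(\overline W)\ \ge\ \gamma-\frac{2R}{m^{3/2}}.$$

*If $m\ge K$, or if the data lie on a line, then $\mu(\overline W)=\gamma$.*

The bound does not involve the number of classes, the number of points or the dimension. Its exponent has two sources. Cutting a long cycle into pieces of length $m$ alters only one arc in $m$. In addition, a matrix of unit norm has rows of average length at most $m^{-1/2}$ along such a cycle.

**Remark 2.** The cycles need not be enumerated. Let $E_r$ be the $K\times K$ matrix with zero diagonal and entries

$$(E_r)_{kl}=\sum_{x\in X_k}e^{-g_W(x,l)/r}.$$

Then $\sum_{r=2}^m\operatorname{tr}(E_r^r)$ sums the exponential loss of the mean gap over all closed walks of length at most $m$. Closed walks split into cycles, so the smallest of these means is again $\mu_m(W)$. The theorem of Soudry et al. also covers the exponential loss, and Theorem 3 holds for this cost with the same proof. The cost and its gradient take time linear in the number of points and polynomial in $K$, $m$ and $d$. For two classes, this factorization is the one used in RankBoost (Freund et al., 2003).

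## 4. No Monotone Loss Improves the Rate

Theorem 1 gives no estimate of the margin of its datasets, so failure might be confined to data that are barely separable. The next theorem shows that it occurs within a constant factor of the threshold in Theorem 3.

**Theorem 4.** *For every $m\ge2$, there are separable datasets of each of the following types, with two points per class, on which every scheme of order $m$ satisfies $\mu(W(t))\le0$ for all $t$:*

*(a) a dataset with $m+1$ classes and $R/\gamma\le125(m+1)^{3/2}$;*

*(b) a dataset in $\mathbb R^{10}$ with at most $2m+2$ classes and $R/\gamma\le2\cdot10^5\,m^{3/2}$.*

For $K\ge2$ and $\rho\ge1$, consider all separable datasets with at most $K$ classes and $R/\gamma\le\rho$. Let $m^*(K,\rho)$ be the least $m\ge2$ such that each of them is separated by some scheme of order $m$.

**Corollary 1.**

$$\min\left\{K,\ \left\lfloor\rho^{2/3}/25\right\rfloor\right\}\ \le\ m^*(K,\rho)\ \le\ \min\left\{K,\ \left\lceil2\rho^{2/3}\right\rceil\right\}.$$

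*The upper bound is achieved by gradient descent on (2). In particular, $m^*(K,\rho)=K$ whenever $\rho\ge125K^{3/2}$.*

## 5. Discussion

**The price of removing the bias.** Cross-entropy minimization with a trained bias eventually separates separable data, possibly with a poor margin. Differential training removes the dependence on the origin, but with three or more classes it can lose separation altogether. Corollary 1 gives the size of the comparisons needed to have both properties.

**The role of rank.** Pairs are exact for features of rank one. At rank two, all $K$ classes may be needed, and by rank ten the worst-case rate is the same as in unrestricted dimension. We have not determined the rate for ranks two through nine, nor optimized the constants.

**Scope of the lower bounds.** Our results concern a linear classifier on fixed features. They do not cover jointly trained features or coordinatewise rescaling as in Adam. They establish the loss of the hard margin, for which one misclassified or tied point suffices. How large the error rate can be forced to be is a separate question.

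## Appendix A. Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Biases cancel along a cycle, so $\mu(W)\le\mu_K(W)$. Conversely, give each arc the weight $g_W(x,l)-\mu_K(W)$. No cycle has negative weight. Let $b_l$ be the least weight of a walk, possibly empty, that ends at $l$. For $x\in X_k$ we have $b_l\le b_k+g_W(x,l)-\mu_K(W)$, which gives $\mu(W)\ge\mu_K(W)$. ∎

**Lemma 2.** *If $\mu_m(U)\ge0$, then every scheme of order $m$ satisfies $\langle U,W(t)\rangle\ge0$ for all $t$.*

*Proof.* Take a monotone differential loss $\ell$ on a batch with at most $m$ classes. For each arc $a$ leaving a point of the batch, let $\lambda_a=-\partial\ell/\partial g_a\ge0$.

Differentiating the invariance of $\ell$ with respect to $b_k$ shows that the total of $\lambda$ on arcs leaving class $k$ equals its total on arcs entering $k$. Thus $\lambda$ is a nonnegative circulation, and it decomposes into cycles $C$ with coefficients $\lambda_C\ge0$. Every class on such a cycle has an outgoing arc and hence occurs in the batch. Therefore $|C|\le m$, and

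$$\langle U,-\nabla_W\ell\rangle=\sum_a\lambda_a\,g_U(a)=\sum_C\lambda_C\langle A_C,U\rangle\ge0.$$

The claim follows by induction on $t$. ∎

Theorems 1 and 4 use the following construction. Let $K\ge3$, with class indices modulo $K$. Given $\varepsilon>0$, vectors $p_k$, and vectors $u_k$ with $\sum_ku_k=0$, define the *ring dataset*

$$q_k=\varepsilon\sum_{j=1}^ku_j,\qquad x_k=p_k-q_k\in X_k,\qquad x_k'=2p_k-q_k\in X_{k+1}.\tag{3}$$

Note that $q_k-q_{k-1}=\varepsilon u_k$ for every $k$ modulo $K$. Let $U$ have rows $u_k$.

We call $(x_k,k+1)$ a *forward* arc and $(x_k',k)$ a *backward* arc. All other arcs are *slack*; they go from $x_k$ or $x_k'$ to some $l\notin\{k,k+1\}$. A cycle without slack arcs is one of the following:

- a *short loop*, formed by $(x_k,k+1)$ and $(x_k',k)$;
- the cycle of all $K$ forward arcs;
- the cycle of all $K$ backward arcs.

**Lemma 3.** *If $\mu_m(U)\ge0$ on a ring dataset, then every scheme of order $m$ has $\mu(W(t))\le0$ for all $t$.*

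*Proof.* Since $2x_k-x_k'=-q_k$, summation by parts gives

$$\sum_k\big(2g_W(x_k,k+1)+g_W(x_k',k)\big)=-\sum_k\langle w_k-w_{k+1},q_k\rangle=-\varepsilon\langle U,W\rangle.$$

A bias changes the left side by $\sum_k(b_k-b_{k+1})=0$. Hence $3K\mu(W)\le-\varepsilon\langle U,W\rangle$, and Lemma 2 applies. ∎

**Proof of Theorem 1.**

*Step 1: two negatively correlated weight matrices.* Let $e=(1,0)$, $v_1=0$, $v_2=e$, and

$$v_{k+1}=v_k+(-k-1,\,1)\qquad(2\le k\le K-1).$$

The directions of these $K-1$ edges increase strictly within $[0,\pi)$, so $v_1,\dots,v_K$ are the consecutive vertices of a strictly convex polygon. Let $n_k$ be an outward normal of the edge from $v_k$ to $v_{k+1}$. Then

$$\langle v_k,n_k\rangle=\langle v_{k+1},n_k\rangle>\langle v_l,n_k\rangle\qquad(l\notin\{k,k+1\}).\tag{4}$$

We take $n_1=(0,-1)$ and $n_k=(1,k+1)$ for $2\le k<K$. The last normal satisfies $\langle e,n_K\rangle<0$, and its length is chosen in Step 2.

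For $T>0$, form $u_1,\dots,u_K$ by replacing $v_1$ with $v_1-Te$ and then subtracting the mean of the resulting vectors. Let $V$ have rows $v_k$, with mean $\bar v$. Then

$$\langle U,V\rangle=\sum_k\|v_k-\bar v\|^2+T\langle e,\bar v\rangle.$$

The first coordinates of the $v_k$ are $0,1,-2,-6,\dots$, so $\langle e,\bar v\rangle<0$. Fix $T$ so large that $H:=-\langle U,V\rangle>0$.

For $k<K$, relation (4) still holds with $u$ in place of $v$, and $u_k-u_{k+1}$ is a positive multiple of $v_k-v_{k+1}$. For $k=K$ we have instead

$$\langle u_1,n_K\rangle>\langle u_K,n_K\rangle>\langle u_l,n_K\rangle\qquad(l\notin\{K,1\}).$$

*Step 2: a degenerate dataset.* Consider $x_k=n_k$ and $x_k'=2n_k$. Under $V$, forward and backward arcs have gap zero, and slack arcs have positive gap.

The same is true under $U$, with two exceptions. The forward arc from $x_K$ has gap $-\kappa$ and the backward arc from $x_K'$ has gap $2\kappa$, where $\kappa=\langle u_1-u_K,n_K\rangle>0$. Slack arcs from $x_K'$ have gap greater than $2\kappa$ under $U$. Choose $n_K$ so short that all slack arcs from $x_k$ and $x_k'$ with $k<K$ have gap greater than $\kappa$ under $U$.

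A cycle that uses the one negative arc cannot also use a slack arc from $x_K$. Consequently, every cycle containing a slack arc has positive value under both $U$ and $V$. The short loop at $k=K$ has value $\kappa>0$ under $U$.

*Step 3: perturbation.* Choose $\theta>0$ with $\theta\sum_k\|v_k-v_{k+1}\|^2=2H/3$, and form the ring dataset (3) with

$$p_k=n_k-\varepsilon\theta(v_k-v_{k+1}).$$

For small $\varepsilon$, the finitely many positive cycle values from Step 2 remain positive.

The short loop at $k$ has value $-\langle w_k-w_{k+1},p_k\rangle$ under $W$. Under $V$, this equals $\varepsilon\theta\|v_k-v_{k+1}\|^2>0$. Under $U$, for $k<K$, it is a positive multiple of that number. Hence $\mu_{K-1}(U)>0$.

It remains to check the two cycles of length $K$ without slack arcs. Under $V$, their values are

$$\sum_k\langle v_k-v_{k+1},\,p_k-q_k\rangle=-\tfrac23\varepsilon H+\varepsilon H>0,$$

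$$-\sum_k\langle v_k-v_{k+1},\,2p_k-q_k\rangle=\tfrac43\varepsilon H-\varepsilon H>0.$$

Thus $\mu_K(V)>0$, and the dataset is separable by Lemma 1. Lemma 3 completes the proof. ∎

## Appendix B. Proof of Theorem 2

If every $\ell_y$ is monotone, apply Theorem 1. Assume therefore that some $\ell_y$ is not.

For a finite convex function $f$ on a Euclidean space, the directions along which $f$ is everywhere nonincreasing form a closed convex cone. For every direction $g$ outside this cone, $f(sg)\to\infty$ as $s\to\infty$ (Rockafellar, 1970, Section 8). The cone of $\ell_y$ does not contain the nonnegative orthant. Since it is closed, there is a gap vector $g$ with all entries positive such that $\ell_y(sg)\to\infty$. Choose score vectors $z_1,\dots,z_m\in\mathbb R^K$ that have these gaps for the labels $y_1,\dots,y_m$.

Let $F$ be the cost on the separable dataset $X_k=\{e_k\}\subset\mathbb R^K$. If zero minimizes $F$, gradient descent stays at zero on this dataset, and we are done. Otherwise, fix $Z$ with $F(Z)<F(0)$.

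Define a dataset $S_0$ in $\mathbb R^K\times\mathbb R^K$ that consists of:

1. the points $(0,0)$, $(\mathbf 1,0)$ and $(0,e_j)$ for all $j$, each with every label;
2. for each $j$, the point $(-e_j,0)$ with every label other than $j$;
3. the points $(z_i,0)$ with labels $y_i$;
4. for each $k$, a further $N$ copies of $(0,e_k)$ with label $k$.

Let $J=[I-\frac1K\mathbf 1\mathbf 1^\top,\ 0]$. All gaps of $S_0$ are nonnegative under $J$. Obtain $S_\delta$ by adding $\delta(e_k,0)$ to each point with label $k$. Then $J$ separates $S_\delta$ for every $\delta>0$. Write $L^\delta$ for the cost on $S_\delta$.

*Claim: if the rows of $W$ sum to zero and $\mu(W)\ge0$ on $S_0$, then $W=sJ$ for some $s\ge0$.* The point $(0,0)$ forces all biases to be equal. The points $(0,e_j)$ then force the second block of $W$ to vanish. The point $(-e_j,0)$ forces column $j$ to equal $s_j(e_j-\mathbf 1/K)$ with $s_j\ge0$. Finally, $(\mathbf 1,0)$ forces all $s_j$ to be equal. This proves the claim.

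Let $W^\circ=[0,Z]$. All but $O(N^{m-1})$ tuples consist of points of type 4. Hence

$$L^0(W^\circ)=N^mF(Z)+O(N^{m-1}),\qquad L^0(sJ)\ge N^mF(0)\quad\text{for all }s.$$

Fix $N$ so large that $L^0(W^\circ)<N^mF(0)$. We show that, for some $\delta>0$,

$$\inf\{L^\delta(W):\mu(W)>0\text{ on }S_\delta\}>\inf_WL^\delta(W).\tag{5}$$

Suppose not. Then, along a sequence $\delta\to0$, there are matrices $W_\delta$ that separate $S_\delta$ and satisfy $L^\delta(W_\delta)\le L^\delta(W^\circ)+\delta$. Subtracting the mean row changes no gap, so we may assume that their rows sum to zero. By Lemma 1, $\mu$ is jointly continuous in the weights and the data.

If a subsequence of $W_\delta$ converges, its limit is some $sJ$ with $L^0(sJ)\le L^0(W^\circ)$. This contradicts the choice of $N$.

Otherwise $\|W_\delta\|\to\infty$, and the claim gives $W_\delta/\|W_\delta\|\to J/\|J\|$. For fixed $s\ge0$ and small $\delta$, convexity gives

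$$L^\delta\big(sW_\delta/\|W_\delta\|\big)\le\max\{L^\delta(0),\,L^\delta(W_\delta)\}.$$

Letting $\delta\to0$ shows that $L^0(sJ)$ is bounded over $s\ge0$. But $L^0(sJ)\ge\ell_y(sg)\to\infty$. This proves (5).

If the learning rate $\eta$ is at most the reciprocal of the Lipschitz constant of $\nabla L^\delta$, the standard bound for convex gradient descent gives

$$L^\delta(W(t))\le L^\delta(W)+\frac{\|W\|^2}{2\eta t}\qquad\text{for every }W.$$

The cost therefore tends to its infimum, and (5) implies $\mu(W(t))\le0$ for all large $t$. ∎

## Appendix C. Proof of Theorem 3

**Lemma 4** (Soudry et al., 2018, Theorem 3). *Let $a_1,\dots,a_n$ be vectors for which the constraints $\langle a_i,w\rangle\ge1$ are feasible. Gradient descent on $\sum_i\log(1+e^{-\langle a_i,w\rangle})$, from any starting point and with a sufficiently small constant learning rate, converges in direction to the feasible vector of least norm.*

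**Lemma 5.** *For every $W$ and every $m\ge2$,*

$$\mu(W)\ge\mu_m(W)-2R\|W\|\,m^{-3/2}.$$

*Proof.* Translate the data so that all points have norm at most $R$. By Lemma 1, it suffices to bound the mean gap of a cycle of length $r>m$. Rename its classes $1,\dots,r$, with indices modulo $r$, and let $\alpha_j=\langle w_j-w_{j+1},x_j\rangle$ be its gaps.

Follow the cycle from class $j$ for $m$ arcs, and redirect the last arc to class $j$. This produces a cycle of length $m$, so

$$\alpha_j+\dots+\alpha_{j+m-1}+\langle w_{j+m}-w_j,\ x_{j+m-1}\rangle\ge m\,\mu_m(W).$$

Sum over $j$. The inner products contribute at most $2R\sum_{j=1}^r\|w_j\|\le2R\sqrt r\,\|W\|$. Dividing by $mr$ gives

$$\frac1r\sum_j\alpha_j\ge\mu_m(W)-\frac{2R\|W\|}{m\sqrt r},$$

and the claim follows because $r>m$. ∎

**Proof of Theorem 3.** Apply Lemma 4 to the matrices $A_C/|C|$ with $|C|\le m$. The constraints read $\mu_m(W)\ge1$, and they are feasible because $\mu_m\ge\mu$. By homogeneity, the limit $\overline W$ maximizes $\mu_m$ on the unit ball. Thus $\mu_m(\overline W)\ge\gamma$, and Lemma 5 gives the stated bound. If $m\ge K$, then $\mu_m=\mu$ and $\mu(\overline W)=\gamma$.

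Now assume that the data lie on a line. After a translation, regard the points, and the components $w_k$ of the rows of $\overline W$ along the line, as scalars. Since $\mu_2(\overline W)\ge\gamma$,

$$(w_k-w_l)(x-x')\ge2\gamma\qquad(k\ne l,\ x\in X_k,\ x'\in X_l).$$

We may therefore label the classes so that $w_1<\dots<w_K$, and they appear on the line in the same order.

Let $c_k$ be the midpoint of $\max X_k$ and $\min X_{k+1}$. Choose the biases so that the score of class $k+1$ minus the score of class $k$ equals $(w_{k+1}-w_k)(x-c_k)$. This difference is at least $\gamma$ on all classes above $k$, and at most $-\gamma$ on the others. Every gap, with this bias, is a telescoping sum of such differences taken with the favorable sign. Hence every gap is at least $\gamma$. ∎

## Appendix D. Proof of Theorem 4 and Corollary 1

Let $\operatorname{dist}$ denote distance on the circle $\mathbb R/K\mathbb Z$, and put $D(k,l)=\operatorname{dist}(l,k+\frac12)$. For $l\notin\{k,k+1\}$, we have $\frac32\le D(k,l)\le\frac K2$.

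**Lemma 6.** *Let $K\ge3$ and $0<\varepsilon\le1/(9K)$. Let $s_1,\dots,s_K\in\mathbb R^n$ be unit vectors with sum zero, and let $h_1,\dots,h_K\in\mathbb R^n$ have norm $\sqrt2$. Assume that $G(k,l):=\langle s_k-s_l,h_k\rangle$ satisfies*

$$G(k,k+1)=0,\qquad G(k,l)\ge16\,\varepsilon D(k,l)\quad(l\notin\{k,k+1\}).$$

*Then there is a ring dataset with $R=3$ and $\gamma\ge\varepsilon/\sqrt{21K}$. It lies in $\mathbb R^{n+2}$ for even $K$ and in $\mathbb R^{n+4}$ for odd $K$. Under its matrix $U$ and a suitable bias:*

- *forward arcs have gap $-2\varepsilon$, and backward arcs have gap $2\varepsilon$;*
- *a slack arc from $x_k$ or $x_k'$ to $l$ has gap at least $G(k,l)-13\,\varepsilon D(k,l)$.*

*Proof.* For even $K$, let $\tau_k=(-1)^k\in\mathbb R$. For odd $K$, let $\tau_k\in\mathbb R^2$ be the unit vector at angle $\pi k(K-1)/K$. In both cases $\tau_k$ has period $K$, $\sum_k\tau_k=0$, and $\|\tau_k-\tau_{k+1}\|\ge1$. Put $\nu_k=(\tau_k-\tau_{k+1})/\|\tau_k-\tau_{k+1}\|^2$, so that $\|\nu_k\|\le1$. Define

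$$u_k=(s_k,\ \tau_k,\ 0),\qquad v_k=(s_k,\ -4\tau_k,\ 2\tau_k),\qquad p_k=(h_k,\ 0,\ -\varepsilon\nu_k),$$

and form the ring dataset (3). We have $\|u_k\|^2=2$, $\|v_k\|^2=21$ and $\langle u_k,v_k\rangle=-3$. Every point has norm at most $2\sqrt{2+\varepsilon^2}+\sqrt2\,\varepsilon K\le3$.

Let $c_l=(q_{l-1}+q_l)/2$. Then $c_k-q_k=-\varepsilon u_k/2$ and $c_{k+1}-q_k=\varepsilon u_{k+1}/2$. Summing increments along the shorter way around the circle gives

$$\|c_l-q_k\|\le\sqrt2\,\varepsilon D(k,l).$$

Let $Z$ be either $U$ or $V$, with rows $z_l$, and use the bias $b_l=\langle z_l,c_l\rangle$. At the point $ap_k-q_k$, where $a\in\{1,2\}$, the score of class $l$ is

$$a\langle z_l,p_k\rangle+\langle z_l,\ c_l-q_k\rangle.$$

The score of class $k$ minus that of class $k+1$ is therefore

$$a\langle z_k-z_{k+1},p_k\rangle-\tfrac\varepsilon2\big(\langle z_k,u_k\rangle+\langle z_{k+1},u_{k+1}\rangle\big).$$

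For $U$, this equals $-2\varepsilon$, which gives the stated forward and backward gaps. For $V$, it equals $(3-2a)\varepsilon$, so forward and backward arcs all have gap $\varepsilon$.

Now take a slack arc from this point, whose class is $j\in\{k,k+1\}$, to a class $l$. For either matrix,

$$a\langle z_j-z_l,p_k\rangle\ge G(k,l)-8\varepsilon,$$

$$|\langle z_j,c_j-q_k\rangle|\le\tfrac32\varepsilon,\qquad|\langle z_l,c_l-q_k\rangle|\le\sqrt{42}\,\varepsilon D(k,l).$$

Since $\sqrt{42}<6.5$ and $9.5\le6.5\,D(k,l)$, the gap is at least

$$G(k,l)-13\,\varepsilon D(k,l)\ \ge\ 3\varepsilon D(k,l).\tag{6}$$

In particular, $\mu(V)\ge\varepsilon$. Finally, $\|V\|=\sqrt{21K}$. ∎

**Proof of Theorem 4(a).** Let $K=m+1$ and $\varepsilon=1/(9K)$. In $\mathbb R^K$, take

$$s_k=\frac{e_k-\mathbf 1/K}{\sqrt{1-1/K}},\qquad h_k=e_k+e_{k+1}.$$

Then $G(k,k+1)=0$, and $G(k,l)\ge1\ge16\varepsilon D(k,l)$ for $l\notin\{k,k+1\}$. Lemma 6 gives

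$$R/\gamma\le27\sqrt{21}\,K^{3/2}<125K^{3/2}.$$

Under $U$, every slack arc has gap at least $1-\frac{13}{18}=\frac5{18}$. All forward arcs together contribute only $-2\varepsilon K=-\frac4{18}$, so every cycle with a slack arc has positive value. The remaining cycles of length less than $K$ are short loops, which have value zero. Thus $\mu_m(U)\ge0$, and Lemma 3 applies. ∎

**Proof of Theorem 4(b).** We need vectors in fixed dimension whose squared distances grow at least linearly with the distance between their indices. This is a one-sided form of the snowflake embedding of Assouad (1983), and we construct it directly.

Identify the 27 digits of base 27 with the elements of $\{0,2,4\}^3$. For $t\in[0,1)$ with digits $d_1,d_2,\dots$, define

$$\phi(t)=\sum_{j\ge1}5^{-j}d_j\in[0,1]^3.$$

Suppose that $t$ and $t'$ first differ at digit $j$. Then $|t-t'|\le27^{-(j-1)}\le25^{-(j-1)}$. Some coordinate of $\phi(t)-\phi(t')$ has magnitude at least $2\cdot5^{-j}-4\sum_{i>j}5^{-i}=5^{-j}$. Hence

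$$\|\phi(t)-\phi(t')\|^2\ge|t-t'|/25.$$

The vector $\psi(t)=\big(\phi(t)/2,\ \sqrt{1-\|\phi(t)\|^2/4}\big)\in\mathbb R^4$ has unit norm and nonnegative entries. It satisfies

$$1-\langle\psi(t),\psi(t')\rangle=\tfrac12\|\psi(t)-\psi(t')\|^2\ge|t-t'|/200.$$

Let $K=4\lceil m/2\rceil$, so that $2m\le K\le2m+2$. For $0\le k<K/2$, put $\psi_k=\psi(2k/K)$ and $\psi_{k+K/2}=-\psi_k$. Vectors from opposite halves have nonpositive inner product. Consequently, for all $k$ and $l$,

$$1-\langle\psi_k,\psi_l\rangle\ge\frac{\operatorname{dist}(k,l)}{100K}.$$

In $\mathbb R^8$, define $s_k=(\psi_k,0)$ for even $k$ and $s_k=(0,\psi_k)$ for odd $k$, and let $h_k=s_k+s_{k+1}$. Since $K/2$ is even, $s_{k+K/2}=-s_k$ and the $s_k$ sum to zero. Consecutive $s_k$ are orthogonal, so $\|h_k\|=\sqrt2$ and $G(k,k+1)=0$.

For $l\notin\{k,k+1\}$, let $j\in\{k,k+1\}$ have the same parity as $l$. Then

$$G(k,l)=1-\langle\psi_j,\psi_l\rangle\ge\frac{D(k,l)-1/2}{100K}\ge\frac{D(k,l)}{150K}.$$

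Lemma 6 applies with $\varepsilon=1/(2400K)$. Since $K\le3m$, it gives a dataset in $\mathbb R^{10}$ with

$$R/\gamma\le7200\sqrt{21}\,K^{3/2}\le2\cdot10^5\,m^{3/2}.$$

It remains to verify that $\mu_m(U)\ge0$. Every arc from class $j$ to class $l$ that is not a forward arc has gap at least $2\varepsilon\operatorname{dist}(j,l)$. For backward arcs, this is part of Lemma 6. For slack arcs, it follows from (6) and $\operatorname{dist}(j,l)\le D(k,l)+\frac12$.

Take a cycle of length at most $m$ with $f$ forward arcs. These contribute $-2\varepsilon f$. The displacements of the other arcs sum to $-f$ modulo $K$. Because $f\le m\le K/2$, the distances they cover sum to at least $f$, so they contribute at least $2\varepsilon f$. The cycle has nonnegative value, and Lemma 3 applies. ∎

**Proof of Corollary 1.** If $m=\lceil2\rho^{2/3}\rceil$, then $2Rm^{-3/2}<R/\rho\le\gamma$. Theorem 3 shows that the limit separates the data for this $m$, and also for $m=K$. By continuity of $\mu$, so do all sufficiently late iterates.

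For the lower bound, let $K'=\min\{K,\lfloor\rho^{2/3}/25\rfloor\}$. There is nothing to prove if $K'\le2$. Otherwise, Theorem 4(a) with $m=K'-1$ gives a dataset with $K'$ classes and $R/\gamma\le125K'^{3/2}\le\rho$. No scheme of order less than $K'$ separates it. ∎

## References

Ashlagi, I., Braverman, M., Hassidim, A., and Monderer, D. Monotonicity and implementability. *Econometrica*, 2010.

Asplund, E. A monotone convergence theorem for sequences of nonlinear mappings. *Proceedings of Symposia in Pure Mathematics*, 18, 1970.

Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 1983.

Calauzènes, C., Usunier, N., and Gallinari, P. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

Crammer, K. and Singer, Y. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2001.

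Freund, Y., Iyer, R., Schapire, R. E., and Singer, Y. An efficient boosting algorithm for combining preferences. *JMLR*, 2003.

Karp, R. M. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 1978.

Keerthi, S. S., Shevade, S. K., Bhattacharyya, C., and Murthy, K. R. K. A fast iterative nearest point algorithm for support vector machine classifier design. *IEEE Transactions on Neural Networks*, 2000.

Kleiman, R. and Page, D. AUCμ: A performance metric for multi-class machine learning models. *ICML*, 2019.

Nar, K., Ocal, O., Sastry, S. S., and Ramchandran, K. Cross-entropy loss and low-rank features have responsibility for adversarial examples. arXiv:1901.08360, 2019.

Ravi, H., Scott, C., Soudry, D., and Wang, Y. The implicit bias of gradient descent on separable multiclass data. *NeurIPS*, 2024.

Rochet, J.-C. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

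Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Saks, M. and Yu, L. Weak monotonicity suffices for truthfulness on convex domains. *ACM Conference on Electronic Commerce*, 2005.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.
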